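# Hypervolume Estimation: The Sharp Cost of the Decision Dimension in Pareto Set Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the generalization error of hypervolume-based Pareto set learning depends on the number $n$ of decision variables. For a network of depth $L$ trained on $N$ random preferences, Zhang, Lin, Xue, Chen and Zhang proved a bound of order $n\sqrt{L/N}$. General contraction inequalities reduce the factor $n$ to $\sqrt n$. Under the same hypotheses, we show that the true factor is smaller for every number $m$ of objectives. It is $1$ for $m=2$, $\sqrt{\ln n}$ for $m=3$, and $n^{1/2-3/(m^2-2m+3)}$ for $m\ge4$, until it saturates at a dimension-free rate. We prove a matching lower bound at every fixed depth $L\ge2$, with no logarithmic gap. The lower bound holds for every maximizer of the empirical hypervolume.

## 1 Introduction

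Pareto set learning (PSL) trains one neural network to map each preference over $m$ objectives to a solution in $\mathbb R^n$. Zhang et al. [1] cast this task as hypervolume maximization and estimated the training objective from $N$ sampled preferences. Their main result, Theorem 1 of [1], bounds the estimation error by a multiple of $n\sqrt{L/N}$.

The factor $n$ matters because decision vectors can be very long, while the number of objectives is usually small. Two standard arguments give partial improvements. Vector contraction [7] replaces $n$ by $\sqrt n$, but ignores the low dimension of the preferences. Wasserstein estimates [9, 10, 11] remove $n$, but ignore the network and give only $N^{-1/(m-1)}$ when $m\ge4$.

We show that even the better of these two bounds is not sharp when $m\ge3$. For fixed depth and norm bounds, the worst-case error has order $\Psi_m(n,N)/\sqrt N$, with $\Psi_m$ as follows.

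| Objectives | Factor in [1] | Sharp order of $\Psi_m(n,N)$ |
|---|---|---|
| $m=2$ | $n$ | $1$ |
| $m=3$ | $n$ | $\sqrt{\ln(e\min\{n,N\})}$ |
| $m=4$ | $n$ | $\min\{n^{5/22},N^{1/6}\}$ |
| $m=5$ | $n$ | $\min\{n^{1/3},N^{1/4}\}$ |
| any $m\ge4$ | $n$ | $\min\{n^{\frac12-\frac3{m^2-2m+3}},N^{\frac12-\frac1{m-1}}\}$ |

This work makes three contributions.

1. We prove the upper bound under the hypotheses of [1]. For ReLU networks, the term $\sqrt L$ is added to the dimension factor instead of multiplying it.
2. We construct multiobjective problems on which every empirical hypervolume maximizer attains this error, up to a constant.
3. We show that depth beyond two does not change the exponent of $n$. The reason is that all neurons of a deep network lie near one low-dimensional subspace.

## 2 Related works

**Guarantees for Hypervolume Scalarization.** Golovin and Zhang [2] proved concentration of the scalarized hypervolume for a fixed set, and Zhang [3] studied the hypervolume regret of finite solution sets. Súkeník and Lampert [4] considered objectives that are themselves estimated from data. The closest result to ours is Theorem 1 of [1], which is uniform over a class of preference-conditioned networks. We know of no earlier matching lower bound for it.

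**Norm-Based Bounds and Vector Outputs.** The proof in [1] combines the scalar bound of Golowich, Rakhlin and Shamir [5] with Maurer's vector contraction [7]. Sellke [6] refined the depth factor of [5] using operator norms. Magen and Shamir [8] showed that a fixed Lipschitz function applied to a high-dimensional output can create a very rich class. Our lower bound shares their idea of using that function as a decoder. Here the input dimension is fixed, which limits how much can be decoded.

**Optimal Matching and Shallow Networks.** The rates for the full Lipschitz class are due to Dudley [9] and to Ajtai, Komlós and Tusnády [10]. We use the Fourier argument of Bobkov and Ledoux [11] and, for $m=3$, a version of the classical dyadic stopping construction [10, 12]. The smoothness index $(k+3)/2$ of shallow ReLU networks in $k$ variables is known from [13, 14, 15, 16]. We prove the vector-valued forms that we need.

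## 3 Background

We minimize $f=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$, where $m\ge2$. Lipschitz objectives given on a subset extend to $\mathbb R^n$ with the same constants. Throughout,

$$d=m-1,\qquad k=d-1,\qquad \nu=\frac{d+2}2=\frac{k+3}2,\qquad \Theta=[0,\pi/2]^d .$$

An angle $\theta\in\Theta$ determines the unit preference vector $\lambda(\theta)$, with $\lambda_m=\cos\theta_1$, $\lambda_{m-1}=\sin\theta_1\cos\theta_2$, and so on down to $\lambda_1=\prod_i\sin\theta_i$. For a reference point $r$, put

$$\rho(x,\theta)=\min_{i\in[m]}\frac{r_i-f_i(x)}{\lambda_i(\theta)},\qquad c_m=\frac{\pi^{m/2}}{2^m\Gamma(m/2+1)},$$

omitting terms with $\lambda_i(\theta)=0$.

**Assumption 1** (The setting of [1, Theorem 1]). *Each $f_i$ is $L_f$-Lipschitz. The model is $x_\beta(\theta)=\sigma_L(W_L\sigma_{L-1}(\cdots\sigma_1(W_1\theta)))$, with arbitrary fixed widths and elementwise, 1-Lipschitz, positively homogeneous activations. The set $\mathcal B$ consists of those $\beta=(W_1,\dots,W_L)$ for which all $\|W_j\|_F\le B_w$ and $0<b\le r_i-f_i(x_\beta(\theta))\le B$ for all $i$ and $\theta$.*

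Let $S=(\theta^{(1)},\dots,\theta^{(N)})$ be i.i.d. with law $P$ and empirical measure $P_N$. We write $Pg$ and $P_Ng$ for the corresponding means. The surrogate hypervolume and its estimate are

$$\overline{\mathcal H}_r(\beta)=Pg_\beta,\qquad \widehat{\mathcal H}_r(\beta)=P_Ng_\beta,\qquad g_\beta(\theta)=c_m\rho(x_\beta(\theta),\theta)^m .$$

For $\beta\in\mathcal B$ we have $0\le g_\beta\le M:=c_mB^mm^{m/2}$.

**Remark 1** (The sampling law). *In [1], $P$ is uniform on $\Theta$. For $m\ge3$, the exact hypervolume identity of [2] instead requires $\lambda(\theta)$ to be uniform on the positive sphere, so that $P$ has density proportional to $\prod_i\sin^{d-i}\theta_i$. All our results hold for both laws. We use only that the density is bounded, and is smooth and positive in the interior.*

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $m$. For a set $A$ of vectors or matrices, let $\mathrm{GW}(A)=\mathbb E\sup_{a\in A}\langle\xi,a\rangle$, with $\xi$ standard Gaussian. For a function $g$, let $g_{|S}=N^{-1/2}(g(\theta^{(i)}))_{i\le N}$. If $g$ takes values in $\mathbb R^n$, this is an $N\times n$ matrix, measured in the Frobenius norm.

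**Lemma 1** (Standard Gaussian tools [17, 18]).

① *(Sudakov–Fernique.) If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.*

② *(Sudakov.) If $A$ contains $T$ points at pairwise distances at least $\tau$, then $\tau\sqrt{\ln T}\lesssim\mathrm{GW}(A)$.*

③ *(Concentration.) If $Y_1,\dots,Y_T$ are $\tau$-Lipschitz functions of $\xi$, then $\mathbb E\max_tY_t\le\max_t\mathbb EY_t+\tau\sqrt{2\ln T}$.*

④ *(Chevet.) If $\|a\|\le\tau$ on $A$, then $\mathrm{GW}(\{av^\top:a\in A,\ v\in\mathbb R^n,\ \|v\|\le1\})\lesssim\tau\sqrt n+\mathrm{GW}(A)$.*

⑤ *(Symmetrization.) For either fixed sign, $\mathbb E\sup_{g\in\mathcal G}\pm(P_N-P)g\le\sqrt{2\pi/N}\;\mathbb E\,\mathrm{GW}(\mathcal G_{|S})$.*

## 4 Pareto Neural Models via Low-Dimensional Approximation

Two restrictions control the functions $f_i\circ x_\beta$. At coarse scales, they are Lipschitz functions of only $d$ variables. At fine scales, the network cannot oscillate freely.

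### 4.1 Objective Values as Lipschitz Functions

Let $\mathrm{Lip}$ be the class of 1-Lipschitz functions on $\Theta$ that vanish at $0$. For $0<\epsilon\le1$, define

$$\omega(\epsilon)=\begin{cases}1,&d=1,\\ \sqrt{\ln(e/\epsilon)},&d=2,\\ \epsilon^{1-d/2},&d\ge3.\end{cases}$$

**Lemma 2** (Smoothing, following [11]). *For every sample $S$, every nonempty $\mathcal F\subseteq\mathrm{Lip}$ and every $\epsilon\in(0,1]$,*

$$\mathrm{GW}(\mathcal F_{|S})\lesssim\omega(\epsilon)+\epsilon\sqrt{\min\{N,\ln|\mathcal F|\}}.$$

*Proof.* Even reflection extends $g\in\mathrm{Lip}$ to a 1-Lipschitz function with period $\pi$ in each coordinate. By Parseval's identity, $\sum_{j\in\mathbb Z^d}(1+\|j\|^2)|\hat g(j)|^2\lesssim1$. Let $g_\epsilon$ be its convolution with $\mathcal N(0,\epsilon^2I)$, whose coefficients are $\hat g(j)e^{-2\epsilon^2\|j\|^2}$. Each variable $N^{-1/2}\sum_i\xi_ie^{2\mathrm i\langle j,\theta^{(i)}\rangle}$ has absolute second moment one. Cauchy–Schwarz therefore gives

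$$\mathrm{GW}(\{g_\epsilon\}_{|S})\lesssim\Big(\sum_{j\in\mathbb Z^d}\frac{e^{-4\epsilon^2\|j\|^2}}{1+\|j\|^2}\Big)^{1/2}\lesssim\omega(\epsilon).$$

The vectors $(g-g_\epsilon)_{|S}$ have norm at most $\sqrt d\,\epsilon$. Their Gaussian width is at most $\epsilon\sqrt{dN}$, and at most $\epsilon\sqrt{2d\ln|\mathcal F|}$ by Lemma 1③. □

Put $D_N=\sup_{g\in\mathrm{Lip}}(P_N-P)g$. Taking $\epsilon=N^{-1/d}$ and using Lemma 1⑤ gives

$$\mathrm{GW}(\mathrm{Lip}_{|S})\lesssim\omega(N^{-1/d}),\qquad \mathbb ED_N\lesssim\omega(N^{-1/d})/\sqrt N.\tag{1}$$

### 4.2 A Common Subspace for All Neurons

Assume $L\ge2$. Let $\mathcal U_j$ be the class of *unit neurons* $\sigma_j(w^\top\sigma_{j-1}(\cdots\sigma_1(W_1\theta)))$, with $\|w\|\le1$ and all $\|W_i\|_F\le1$. For $j=1$ this means $\sigma_1(w^\top\theta)$. These functions are 1-Lipschitz and positively homogeneous on $\mathbb R^d$. Write $\mathcal U=\mathcal U_{L-1}$.

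When all Frobenius norms are at most one, the outputs of layer $j$ have the form $\alpha_i\phi_i$. Here $\phi_i\in\mathcal U_j$, and the row norms $\alpha_i$ satisfy $\sum\alpha_i^2\le1$. By Cauchy–Schwarz, every member of $\mathcal U_{j+1}$ has the form

$$\sigma_{j+1}\Big(\sum_i\gamma_i\phi_i\Big),\qquad \sum_i|\gamma_i|\le1,\quad\phi_i\in\mathcal U_j.\tag{2}$$

The same argument, applied to the columns of $W_L$, gives

$$W_L\sigma_{L-1}(\cdots\sigma_1(W_1\,\cdot\,))\in\mathcal K:=\mathrm{conv}\{\phi v:\phi\in\mathcal U,\ v\in\mathbb R^n,\ \|v\|\le1\}.\tag{3}$$

Let $L'$ be the number of non-monotone activations among $\sigma_1,\dots,\sigma_{L-1}$, and put $\kappa=2^{L'/2}$. Thus $\kappa=1$ for ReLU and leaky ReLU networks.

For a continuous piecewise linear $u:\mathbb R\to\mathbb R$ with successive slopes $a_1,\dots,a_T$, let $V(u)$ be the total variation of the sequence $(0,a_1,\dots,a_T,0)$. This is a seminorm, and subdividing a piece does not change it. The next statement is an elementary form of the known stability of bounded second variation under positive parts [19].

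**Proposition 1.** *The restriction of any $\phi\in\mathcal U$ to any line, parametrized at unit speed, satisfies $V\le2\kappa^2$.*

*Proof.* We first show $V(u_+)\le V(u)$. Subdivide so that $u$ has constant sign inside each piece. Passing to $u_+$ replaces by zero the slopes in each maximal block of pieces on which $u\le0$. The entry $a$ preceding such a block is nonpositive, and the entry $a'$ following it is nonnegative. The original variation from $a$ to $a'$ is thus at least $|a|+|a'|$, which is the new variation.

Each activation has the form $\sigma(t)=\alpha t_+-\alpha'(-t)_+$ with $|\alpha|,|\alpha'|\le1$, so $V(\sigma\circ u)\le2V(u)$. A monotone activation is a combination of $t$, $t_+$ and $(-t)_+$ whose absolute coefficients sum to at most one. In that case $V(\sigma\circ u)\le V(u)$. A linear form of norm at most one has $V\le2$, and induction with (2) finishes the proof. □

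**Proposition 2.** *Let $d\ge2$. For each integer $\ell\ge1$, there is a subspace $E_\ell\subseteq\mathbb R^N$ with $\dim E_\ell\lesssim\ell^k$ such that*

$$\sup_{\phi\in\mathcal U}\mathrm{dist}(\phi_{|S},E_\ell)^2\lesssim\kappa^2\ell^{-3}+D_N/\ell .$$

*Proof.* The set $\{\theta\ge0:\max_i\theta_i=1\}$ consists of $d$ faces, each a copy of $[0,1]^k$. Interpolate $\phi$ multilinearly on the grid of mesh $1/\ell$ in each face, and extend homogeneously. The interpolants agree where faces meet. They define a $C$-Lipschitz function $I\phi$ in a fixed space of dimension at most $d(\ell+1)^k$. Let $E_\ell$ be the restriction of that space to $S$.

On one face, write $I=I_1\cdots I_k$, where $I_j$ interpolates in coordinate $s_j$. On a grid interval, the interpolation error is at most $1/\ell$ times the oscillation of the slope. Hence, on every line in direction $j$,

$$|\phi-I_j\phi|\le2/\ell,\qquad \int_0^1|\phi-I_j\phi|\,ds_j\le2\kappa^2/\ell^2 .$$

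Now $\phi-I\phi=\sum_jI_1\cdots I_{j-1}(\phi-I_j\phi)$. The operator $I_1\cdots I_{j-1}$ averages over such lines, with weights independent of $s_j$. So $e=\phi-I\phi$ satisfies $\|e\|_\infty\lesssim1/\ell$ and $\|e\|_{L^1}\lesssim\kappa^2/\ell^2$ on each face. By homogeneity, the same bounds hold on $\Theta$.

Since $P$ has bounded density, $Pe^2\lesssim\kappa^2\ell^{-3}$. The function $e^2$ is $(C/\ell)$-Lipschitz and vanishes at $0$, so $P_Ne^2\le Pe^2+CD_N/\ell$. □

### 4.3 Discussion on the Critical Scale

The following count explains the exponent, although the proofs do not depend on it. On $\ell^k$ cones of directions, a bounded-norm network can place arbitrary vectors of $\mathbb R^n$ of length about $\epsilon=\ell^{-\nu}$. These vectors carry about $n\ell^k$ bits. A Lipschitz objective value can display about $\epsilon^{-d}$ bits at that amplitude. The two counts agree at

$$\epsilon_n=n^{-(d+2)/(d^2+2)}.$$

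We therefore define

$$\Psi_m(n,N)=\min\{\omega(\epsilon_n),\ \omega(N^{-1/d})\},$$

whose order is given in the table of Section 1.

## 5 Statistical Guarantees on Hypervolume Estimation

Section 5.1 states the improved bound, and Section 5.2 shows that it is attained.

### 5.1 PSL Generalization Upper Bound

**Theorem 1** (Generalization error). *Under Assumption 1, with probability at least $1-\delta$,*

$$\sup_{\beta\in\mathcal B}\big|\overline{\mathcal H}_r(\beta)-\widehat{\mathcal H}_r(\beta)\big|\le c_mB^mm^{m/2}\left(\frac{C\,L_fB_w^L}{b\sqrt N}\,\Delta+\sqrt{\frac{\ln(2/\delta)}{2N}}\right),$$

*where $C$ depends only on $m$ and*

$$\Delta=\min\Big\{\kappa\,\omega(\epsilon_n)+\sqrt L,\ \ \sqrt n+\sqrt L,\ \ \omega(N^{-1/d})\Big\}.$$

*The expectation of each one-sided supremum obeys the same bound without the term in $\delta$.*

**Remark 2.** *The bound in [1] has the same form, with $n(1+\sqrt{2L\ln2})\|X_\theta\|_F/\sqrt N$ in place of $\Delta$. Here $\|X_\theta\|_F^2=\sum_i\|\theta^{(i)}\|^2$, so that factor has order $n\sqrt L$. The new estimate is the first entry of $\Delta$. The other two follow from standard tools. For fixed $L$ and any allowed activations, $\Delta=O(\Psi_m(n,N))$. The proof is in Appendix A.1.*

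### 5.2 A Matching Lower Bound

**Theorem 2** (Sharpness). *For every $m\ge2$, there are constants $L_f,B_w,c>0$ with the following property. For all $L\ge2$ and $n,N\ge2^m$, there exist*

① *$L_f$-Lipschitz objectives with $r_i-f_i(x)\in[1/2,3m]$ on all of $\mathbb R^n$, and*

② *a depth-$L$ architecture with ReLU hidden layers and linear output,*

*such that every measurable choice of $\hat\beta\in\arg\max_{\beta\in\mathcal B}\widehat{\mathcal H}_r(\beta)$ satisfies*

$$\mathbb E\big[\widehat{\mathcal H}_r(\hat\beta)-\overline{\mathcal H}_r(\hat\beta)\big]\ge c\,\frac{\Psi_m(n,N)}{\sqrt N}.$$

**Remark 3.** *For fixed $m$ and $L\ge2$, the two theorems match jointly in $n$ and $N$. For example, with four objectives, order $\min\{n^{5/11}\varepsilon^{-2},\varepsilon^{-3}\}$ preferences suffice for error $\varepsilon$, whereas the bound in [1] asks for order $n^2\varepsilon^{-2}$. Theorem 2 also shows that restricting attention to empirical maximizers cannot improve the rate. Its proof is in Appendices A.2–A.4.*

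## 6 Conclusion, Limitation, and Future Work

We have determined the joint dependence of the PSL generalization error on the decision dimension and the sample size. The dimension costs nothing for two objectives, a factor $\sqrt{\ln n}$ for three, and an explicit power below $\sqrt n$ for four or more.

**Limitation and future works.** We do not track the dependence of $C$ on $m$. The factors $1/b$ and $B_w^L$ are those of [1], and we do not claim that they, $\kappa$, or the additive $\sqrt L$ are optimal. The exponent concerns the bias-free model of Assumption 1 with general Lipschitz objectives. Biases, convex objectives and non-independent sampling may lead to different rates.

## References

[1] X. Zhang, X. Lin, B. Xue, Y. Chen, Q. Zhang. Hypervolume maximization: a geometric view of Pareto set learning. NeurIPS, 2023.

[2] D. Golovin, Q. Zhang. Random hypervolume scalarizations for provable multi-objective black box optimization. ICML, 2020.

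[3] Q. Zhang. Optimal scalarizations for sublinear hypervolume regret. NeurIPS, 2024.

[4] P. Súkeník, C. Lampert. Generalization in multi-objective machine learning. arXiv:2208.13499.

[5] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.

[6] M. Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992.

[7] A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.

[8] R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. NeurIPS, 2023.

[9] R. Dudley. The speed of mean Glivenko–Cantelli convergence. Ann. Math. Statist., 1969.

[10] M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. Combinatorica, 1984.

[11] S. Bobkov, M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. Ann. Appl. Probab., 2021.

[12] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes.* Springer, 2021.

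[13] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.

[14] G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. ICLR, 2020.

[15] J. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. Found. Comput. Math., 2024.

[16] T. Mao, J. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. Preprint, 2024.

[17] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[19] G. Savaré. On the regularity of the positive part of functions. Nonlinear Anal., 1996.

## A Proofs of the Statistical Guarantees

### A.1 Proof of Theorem 1

**Definitions and preliminaries.** We use the following scalar bound.

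**Theorem 3** ([5, Theorem 1]). *Consider scalar depth-$L$ networks with linear output, Frobenius norms at most one, and elementwise 1-Lipschitz positively homogeneous activations. For any fixed inputs and independent uniform signs $\varsigma_i$,*

$$\mathbb E\sup_\phi\sum_i\varsigma_i\phi(\theta^{(i)})\le(1+\sqrt{2L\ln2})\Big(\sum_i\|\theta^{(i)}\|^2\Big)^{1/2}.$$

This class contains $\mathcal U$. Repeat each input $T$ times, divide by $\sqrt T$, and let $T\to\infty$. The central limit theorem and Fatou's lemma give

$$\mathrm{GW}(\mathcal U_{|S})\lesssim\sqrt L.\tag{4}$$

**Lemma 3.** *Let $L\ge2$, and let $F:\mathbb R^n\to\mathbb R$ be 1-Lipschitz with $F(0)=0$. Then $\mathbb E\,\mathrm{GW}((F\circ\mathcal K)_{|S})\lesssim\Delta$.*

*Proof.* Since $F\circ\mathcal K\subseteq\mathrm{Lip}$, (1) gives the third entry of $\Delta$. Put $K=\mathcal K_{|S}$, a bounded symmetric convex set. Lemma 1①, Lemma 1④ and (4) give the second entry:

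$$\mathrm{GW}((F\circ\mathcal K)_{|S})\le\mathrm{GW}(K)\lesssim\sqrt n+\sqrt L.\tag{5}$$

Write $\epsilon=\epsilon_n$. If $d=1$ or $N^{-1/d}\ge\epsilon$, the third entry is at most the first. We may therefore assume $d\ge2$ and $N^{-1/d}<\epsilon$. Condition on $S$, and set $Z=(\kappa^2+D_N/\epsilon)^{1/2}\ge1$.

*Step 1: local width.* Let $\gamma(\tau)=\mathrm{GW}(\{u\in K:\|u\|\le\tau\})$. Let $\Pi$ be the orthogonal projection onto $E_\ell$, and split $u=\Pi u+(I-\Pi)u$.

The first part lies in a ball of radius $\tau$ in a space of dimension $O(n\ell^k)$. The second lies in the convex hull of the matrices $(I-\Pi)\phi_{|S}\,v^\top$. Orthogonal projection does not increase Gaussian width, by Lemma 1①. Thus Lemma 1④, Proposition 2 and (4) give

$$\gamma(\tau)\lesssim\tau\sqrt{n\ell^k}+\sqrt n\,\ell^{-3/2}(\kappa^2+D_N\ell^2)^{1/2}+\sqrt L .$$

For $\epsilon\le\tau\le1$, choose $\ell=\lceil\tau^{-1/\nu}\rceil$. Since $\nu\ge2$, we have $\ell^2\le4/\epsilon$. Hence

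$$\gamma(\tau)\lesssim\bar\gamma(\tau):=Z\sqrt n\,\tau^{3/(d+2)}+\sqrt L.\tag{6}$$

For $\tau>1$, (6) follows from (5).

*Step 2: covering.* For $u_0\in K$, symmetry and convexity give

$$\{u-u_0:u\in K,\ \|u-u_0\|\le2\tau\}\subseteq2\{u\in K:\|u\|\le\tau\}.\tag{7}$$

Take a maximal $\tau$-separated subset and apply Lemma 1②. The part of $K$ within distance $2\tau$ of $u_0$ is then covered by at most $\exp(C\gamma(\tau)^2/\tau^2)$ balls of radius $\tau$ centered in $K$.

Start with one large ball centered at $0$, and halve the radius repeatedly. We obtain $u_1,\dots,u_T\in\mathcal K$ whose restrictions form an $\epsilon$-net of $K$, with

$$\ln T\lesssim\sum_{j\ge0}\frac{\bar\gamma(2^j\epsilon)^2}{4^j\epsilon^2}\lesssim\frac{\bar\gamma(\epsilon)^2}{\epsilon^2}.\tag{8}$$

The series decays geometrically because $3/(d+2)\le3/4$.

*Step 3: combining the scales.* Let $X(u)=\langle\xi,(F\circ u)_{|S}\rangle$. Lemma 2, applied to the functions $F\circ u_t$, gives

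$$\mathbb E\max_tX(u_t)\lesssim\omega(\epsilon)+\epsilon\sqrt{\ln T}.$$

Let $Y_t$ be the supremum of $X(u)-X(u_t)$ over $u\in\mathcal K$ with $\|(u-u_t)_{|S}\|\le\epsilon$. Lemma 1① and (7) give $\mathbb EY_t\le2\gamma(\epsilon)$. Moreover, $Y_t$ is $\epsilon$-Lipschitz in $\xi$. By Lemma 1③ and (8),

$$\mathbb E\sup_uX(u)\le\mathbb E\max_tX(u_t)+\mathbb E\max_tY_t\lesssim\omega(\epsilon)+\bar\gamma(\epsilon).$$

*Step 4: averaging over the sample.* The definition of $\epsilon_n$ gives $\sqrt n\,\epsilon^{3/(d+2)}=\epsilon^{1-d/2}$.

If $d\ge3$, (1) gives $\mathbb ED_N\lesssim N^{-1/d}\le\epsilon$, so $\mathbb EZ\lesssim\kappa$. If $d=2$, the function $t\,\omega(t)$ is increasing on $(0,1]$, so $\mathbb ED_N\lesssim\epsilon\,\omega(\epsilon)$ and $\mathbb EZ\lesssim\kappa+\sqrt{\omega(\epsilon)}$. In both cases, $\mathbb E\bar\gamma(\epsilon)\lesssim\kappa\,\omega(\epsilon)+\sqrt L$. □

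**Proof of Theorem 1.** On $[b,B]^m$, the map $y\mapsto\ln\min_i(y_i/\lambda_i)$ is $(1/b)$-Lipschitz. Since $g_\beta\le M$, it follows that

$$|g_\beta(\theta)-g_{\beta'}(\theta)|\le\frac{mM}b\|f(x_\beta(\theta))-f(x_{\beta'}(\theta))\|\qquad(\beta,\beta'\in\mathcal B).$$

Apply Lemma 1① and split the supremum over the objectives:

$$\mathrm{GW}(\{g_\beta\}_{|S})\le\frac{mM}b\sum_{i=1}^m\mathrm{GW}(\{f_i\circ x_\beta\}_{|S}).$$

For $L\ge2$, define the 1-Lipschitz function

$$F_i(u)=\frac{f_i(\sigma_L(B_w^Lu))-f_i(0)}{L_fB_w^L}.$$

By homogeneity and (3), $f_i\circ x_\beta\in f_i(0)+L_fB_w^L\,(F_i\circ\mathcal K)$. The case $L=1$ reduces to $L=2$ by inserting the linear input layer $I_d/\sqrt d$, at the cost of a factor $\sqrt d$.

Gaussian width is translation invariant, so Lemma 3 and Lemma 1⑤ prove the claim in expectation. Changing one sample changes each one-sided supremum by at most $M/N$. McDiarmid's inequality, with failure probability $\delta/2$ on each side, completes the proof. □

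### A.2 Vector Fields Represented by One Hidden Layer

The next lemma is the Radon-transform argument of [14, 16]. We include the proof because its constants must not depend on the output dimension. Write $\|u\|_{H^\nu}^2=\int(1+\|\xi\|^2)^\nu\|\hat u(\xi)\|^2d\xi$.

**Lemma 4.** *Let $k\ge1$ and $u\in C_c^\infty(\mathbb R^k;\mathbb R^q)$. On $[0,2]^k$, $u$ is a uniform limit of finite sums $\sum_jv_j(\langle\alpha_j,s\rangle+t_j)_+$ with*

$$\|\alpha_j\|\le1,\qquad|t_j|\le C,\qquad\sum_j\|v_j\|\le C\|u\|_{H^\nu}.$$

*Proof.* For $\alpha\in\mathbb S^{k-1}$, define the smooth $\mathbb R^q$-valued function

$$U_\alpha(t)=\frac12\int_{\mathbb R}\hat u(\tau\alpha)|\tau|^{k-1}e^{2\pi\mathrm i\tau t}d\tau .$$

Fourier inversion in polar coordinates gives $u(s)=\int U_\alpha(\langle\alpha,s\rangle)\,d\alpha$, with counting measure when $k=1$. The same change of variables gives

$$\int\|U_\alpha\|_{H^2}^2d\alpha=\frac12\int(1+\|\xi\|^2)^2\|\xi\|^{k-1}\|\hat u(\xi)\|^2d\xi\le\|u\|_{H^\nu}^2 .$$

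For $|t|\le t_0:=2\sqrt k$, Taylor's formula reads

$$U_\alpha(t)=U_\alpha(-t_0)\,(1)_++U_\alpha'(-t_0)(t+t_0)_++\int_{-t_0}^{t_0}U_\alpha''(\tau)(t-\tau)_+d\tau .$$

The coefficients have total norm at most $C\|U_\alpha\|_{H^2}$. This follows from Cauchy–Schwarz and the one-dimensional Sobolev inequality, summed in squares over the $q$ coordinates.

Integrating over $\alpha$ represents $u$ by a vector measure of total variation at most $C\|u\|_{H^\nu}$ on a compact set of ridge parameters. Partition that set into small pieces and place the mass of each piece at one of its points. □

### A.3 Encoding Test Functions in a Multiobjective Problem

**A front that penalizes misalignment.** Define

$$R(\theta)=\min_{\emptyset\ne J\subseteq[m]}\frac{m+|J|}{\sum_{i\in J}\lambda_i(\theta)},\qquad Y_i(\theta)=\max\{R(\theta)\lambda_i(\theta),1\},\qquad G=c_mR^m .$$

We have $1\le R\le2m$, and $1/R$ is a maximum of Lipschitz functions. Hence $R$, $Y$ and $G$ are $C$-Lipschitz. The identity

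$$\sum_i\max\{t\lambda_i,1\}=\max_{J\subseteq[m]}\Big(t\sum_{i\in J}\lambda_i+m-|J|\Big)$$

shows that this sum is at most $2m$ exactly when $t\le R$, and that $\sum_iY_i=2m$.

For $z,\theta\in\Theta$, put $\varrho=\min_iY_i(z)/\lambda_i(\theta)$ and $y_i'=\max\{\varrho\lambda_i(\theta),1\}$. Then $y'\le Y(z)$. Therefore $\varrho\le R(\theta)$, with equality when $z=\theta$. Also $0\le Y(\theta)-y'\le(R(\theta)-\varrho)\lambda(\theta)$. Since $Y(z)$ and $Y(\theta)$ have the same coordinate sum,

$$\|Y(z)-Y(\theta)\|_1\le2\sqrt m\,(R(\theta)-\varrho).\tag{9}$$

**Local coordinates.** Let $\theta^0$ be the interior angle with $\lambda(\theta^0)=\mathbf 1/\sqrt m$, so that $Y(\theta^0)=2\cdot\mathbf1$. Define

$$\Xi(\theta)=(s,t)=A\Big(\frac{\theta_{1:k}}{\theta_d}-\frac{\theta^0_{1:k}}{\theta^0_d},\ \theta_d-\theta_d^0\Big).$$

Choose $A=A(m)$ so large that $U=\Xi^{-1}([-1,3]^d)$ lies in the interior of $\Theta$ and all $Y_i\ge3/2$ on $U$. We claim that

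$$\|z-\theta\|\lesssim R(\theta)-\varrho\qquad\text{if }z\in U\text{ or }\theta\in U.\tag{10}$$

Suppose first that all coordinates of $Y(z)$ and $Y(\theta)$ exceed $1$. Then $z$ and $\theta$ are the polar angles of these vectors, and the polar-angle map is Lipschitz on $[1,2m]^m$. Otherwise, $\|Y(z)-Y(\theta)\|_1\ge1/2$, while $\Theta$ is bounded. In both cases (9) gives (10).

Let $p$ be the density of $\Xi(\theta)$, which is smooth and positive on $[-1,3]^d$. For $\varphi$ supported in $[0,2]^d$, put $\tilde\varphi=(\varphi/p)\circ\Xi$ on $U$, and $\tilde\varphi=0$ elsewhere. Then $P\tilde\varphi=\int\varphi$.

**Lemma 5** (Encoding). *Let $q=n-d\ge1$, let $\ell\ge1$ be an integer, and put $a=\ell^{-\nu}$. For $i\in\{0,\dots,\ell-1\}^k$, define the column*

$$\mathcal C_i=\ell^{-1}(2i+[0,1]^k)\times[0,1].$$

*Let $\mathcal F_i$ be a nonempty family of at most $2^q$ functions on $\mathbb R^d$. Suppose that each $\varphi\in\mathcal F_i$ is 1-Lipschitz, vanishes outside $\mathcal C_i$, and satisfies $|\varphi|\le a$ and $\int\varphi(s,t)\,dt=0$ for all $s$.*

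*Then there are objectives and an architecture as in Theorem 2, with $L_f$ and $B_w$ depending only on $m$, for which every empirical maximizer satisfies*

$$\mathbb E\big[\widehat{\mathcal H}_r(\hat\beta)-\overline{\mathcal H}_r(\hat\beta)\big]\ge c\sum_i\mathbb E\max_{\varphi\in\mathcal F_i}P_N\tilde\varphi .$$

*Proof. Step 1: the objectives.* By comparison of volumes, the unit ball of $\mathbb R^q$ contains $2^q$ points at pairwise distances at least $1/2$. For each $i$, assign distinct such points $e_{i,\varphi}$ to the members of $\mathcal F_i$. Let $\chi_0$ equal $1$ on $[0,1/8]$, vanish on $[1/4,\infty)$, and be linear in between. For $v\in\mathbb R^q$, define

$$\psi(\theta,v)=\frac\eta{G(\theta)}\sum_i\sum_{\varphi\in\mathcal F_i}\tilde\varphi(\theta)\,\chi_0\Big(\Big\|\frac v{a\theta_d}-e_{i,\varphi}\Big\|\Big)$$

for $\theta\in U$, and $\psi=0$ otherwise. The constant $\eta=\eta(m)>0$ will be small.

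At most one summand is nonzero at any point. Its first factor is $C$-Lipschitz and bounded by $Ca$. Its second factor is bounded by one and has gradient at most $C/a$, since $\theta_d\ge c$ and $\|v\|\le Ca$ on its support. Thus $\psi$ is $C\eta$-Lipschitz and bounded by $C\eta$. Require $C\eta\le1/2$.

Write $x=(z,v)\in\mathbb R^d\times\mathbb R^q$, and let $\bar z$ be the nearest point of $\Theta$ to $z$. Set

$$r=0,\qquad f(z,v)=-(1+\psi(\bar z,v))^{1/m}\,Y(\bar z).$$

These objectives are $C$-Lipschitz, and $-f_i\in[1/2,3m]$.

*Step 2: no network has population value above $PG$.* Let $\varrho$ correspond to the pair $(\bar z,\theta)$, and write $R=R(\theta)$. Since $R^m-\varrho^m\ge R-\varrho$,

$$\begin{aligned}c_m\rho(x,\theta)^m&=c_m(1+\psi(\bar z,v))\varrho^m\\&\le G(\theta)(1+\psi(\theta,v))+G(\theta)\,|\psi(\bar z,v)-\psi(\theta,v)|-\frac{c_m}2(R-\varrho).\end{aligned}$$

The middle term vanishes if neither $\bar z$ nor $\theta$ lies in $U$. Otherwise it is at most $C\eta(R-\varrho)$, by (10). For small $\eta$, we conclude that

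$$c_m\rho((z,v),\theta)^m\le G(\theta)(1+\psi(\theta,v)),\quad\text{with equality if }z=\theta.\tag{11}$$

Every model $x_\beta=(z_\beta,v_\beta)$ is positively homogeneous, so $v_\beta(\theta)/\theta_d$ depends only on $s$. Integrating in $t$ first gives $\mathbb E_\theta[G(\theta)\psi(\theta,v_\beta(\theta))]=0$. Hence

$$\overline{\mathcal H}_r(\beta)\le PG\qquad\text{for every }\beta.\tag{12}$$

*Step 3: every choice of test functions is realized.* Fix $\varphi_i\in\mathcal F_i$ for each $i$. Suppose $k\ge1$. Let $\chi$ be a fixed smooth function that equals one on $[0,1]^k$ and is supported in $(-1/2,3/2)^k$. Put

$$u(s)=a\sum_ie_{i,\varphi_i}\,\chi(\ell s-2i).$$

The summands have disjoint supports inside a fixed cube. Therefore $\|u\|_{L^2}\lesssim a$ and $\|u\|_{H^{k+3}}\lesssim a\ell^{k+3}$. By Cauchy–Schwarz,

$$\|u\|_{H^\nu}^2\le\|u\|_{L^2}\|u\|_{H^{k+3}}\lesssim1.$$

Use Lemma 4 to approximate $u$ within $a/8$ on $[0,2]^k$, and let $v(\theta)$ be $\theta_d$ times the approximant. For $\theta_d>0$, each term $\theta_d(\langle\alpha,s\rangle+t_j)_+$ equals $\langle w,\theta\rangle_+$ for some $\|w\|\le C$. If $k=0$, there is one column, and we take $v(\theta)=a\theta e_{i,\varphi_i}$ directly.

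Add the $d$ neurons $(\theta_j)_+$ to output $z=\theta$. The whole map is $\sum_jv_j\langle w_j,\theta\rangle_+$, with $\sum_j\|v_j\|\|w_j\|\le C$. Rescale each neuron so that $\|v_j\|=\|w_j\|$. Both weight matrices then have Frobenius norm at most $\sqrt C$.

For $L>2$, prepend $L-2$ ReLU layers with matrix $I_d$, which act as the identity on $\Theta$. There are finitely many choices $(\varphi_i)$, so one width accommodates all of them. By (11), the resulting network has

$$g_\beta=G+\eta\sum_i\tilde\varphi_i.$$

*Step 4: conclusion.* The set $\mathcal B$ is compact, so empirical maximizers exist. Step 3 and (12) show that each of them satisfies

$$\widehat{\mathcal H}_r(\hat\beta)-\overline{\mathcal H}_r(\hat\beta)\ge(P_N-P)G+\eta\sum_i\max_{\varphi\in\mathcal F_i}P_N\tilde\varphi .$$

The first term on the right has mean zero. □

### A.4 Proof of Theorem 2

Since $n\ge2^m$, we have $q=n-d\ge\max\{n/2,2^d\}$.

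Fix a nonzero, 1-Lipschitz $\zeta\in C_c^\infty((0,1)^d)$ with $|\zeta|\le1$ and $\int\zeta(s,t)\,dt=0$ for all $s$. For a cube $Q=y+[0,\epsilon]^d\subseteq[0,2]^d$, put

$$\zeta_Q=\epsilon\,\zeta((\cdot-y)/\epsilon),\qquad S_Q=P_N\tilde\zeta_Q .$$

The function $\tilde\zeta_Q$ has mean zero, second moment of order $\epsilon^{d+2}$, and fourth moment $O(\epsilon^{d+4})$. If $N\epsilon^d\ge1$, then

$$\mathbb ES_Q^4\le3(\mathbb ES_Q^2)^2+C\epsilon^{d+4}/N^3\lesssim(\mathbb ES_Q^2)^2.$$

Hölder's inequality gives $\mathbb E|S_Q|\ge(\mathbb ES_Q^2)^{3/2}/(\mathbb ES_Q^4)^{1/2}$. Thus, for $N\epsilon^d\ge1$,

$$\mathbb E|S_Q|\asymp(\mathbb ES_Q^2)^{1/2}\asymp\epsilon^{1+d/2}/\sqrt N.\tag{13}$$

**① Two objectives.** Apply Lemma 5 with $\ell=1$ and the family $\{\pm\zeta\}$. By (13), the expected gap is at least $c/\sqrt N$.

**② Four or more objectives.** Let $\ell\ge1$ be the largest integer with

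$$2^d\ell^{(d^2+2)/2}\le q,\qquad 2^d\ell^{\nu d}\le N.$$

Put $\epsilon=1/(\ell\lceil\ell^{\nu-1}\rceil)$. Then $\ell^{-\nu}/2\le\epsilon\le\ell^{-\nu}$ and $N\epsilon^d\ge1$. Maximality of $\ell$ gives $\epsilon\lesssim\max\{\epsilon_n,N^{-1/d}\}$.

Each column is tiled by cubes of side $\epsilon$. Since $\nu d-k=(d^2+2)/2$, their number is

$$\ell^{-k}\epsilon^{-d}\le2^d\ell^{\nu d-k}\le q .$$

Let $\mathcal F_i$ consist of all sums $\sum_{Q\subseteq\mathcal C_i}\pm\zeta_Q$ over this tiling. These families satisfy the hypotheses of Lemma 5. There are $\epsilon^{-d}$ cubes in total, so the expected gap is at least

$$c\sum_Q\mathbb E|S_Q|\gtrsim\frac{\epsilon^{1-d/2}}{\sqrt N}\gtrsim\frac{\Psi_m(n,N)}{\sqrt N}.$$

**③ Three objectives.** Take $\ell=1$ and $J=\lfloor\log_4\min\{q,N\}\rfloor\ge1$. Let $\mathcal D_j$ be the dyadic squares of side $2^{-j}$ in $[0,1]^2$. For a constant $C_1$ fixed below, let $\mathcal F$ consist of those functions

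$$\frac1{C_1\sqrt J}\sum_{j<J}\sum_{Q\in\mathcal D_j}a_Q\zeta_Q,\qquad a_Q\in\{0,\pm1\},$$

that are 1-Lipschitz. They vanish outside the unit square, so they are bounded by one. Since $|\mathcal F|\le3^{4^J/3}\le2^q$, Lemma 5 applies. It remains to find a member of $\mathcal F$ with a large empirical value.

Fix the sample, and define

$$F_j=\sum_{i<j}\sum_{Q\in\mathcal D_i}\mathrm{sgn}(S_Q)\,\zeta_Q,\qquad 0\le j\le J.$$

Let $M_j(y)$ be the average of $\nabla F_J$ over the square of $\mathcal D_j$ containing $y$. With respect to Lebesgue measure on the unit square, $(M_j)$ is a martingale.

The gradient of a bump integrates to zero over its square. Hence $M_j$ is also the average of $\nabla F_j$, and $M_0=0$. The Hessian of $F_j$ is bounded by $C2^j$, so $\|M_j-\nabla F_j\|\le C$. Since $\|\nabla F_{j+1}-\nabla F_j\|\le1$, the martingale increments are bounded by $C$. For any $A_1>0$, Doob's inequality gives

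$$\mathrm{area}\Big\{\max_j\|M_j\|>A_1\sqrt J\Big\}\le C/A_1^2.\tag{14}$$

Call $Q\in\mathcal D_j$, $j<J$, *good* if $\|M_i\|\le A_1\sqrt J$ on $Q$ for all $i\le j$. Put

$$F^*=\sum_{Q\text{ good}}\mathrm{sgn}(S_Q)\,\zeta_Q .$$

At almost every point, the good squares containing it have levels $0,\dots,j$ for some $j$. There $\nabla F^*=\nabla F_{j+1}$, which has norm at most $A_1\sqrt J+C$. Thus $\varphi^*=F^*/(C_1\sqrt J)$ belongs to $\mathcal F$ when $C_1=A_1+C$.

By (14), at most $C4^j/A_1^2$ squares of level $j$ fail to be good, for every sample. Cauchy–Schwarz and (13) give

$$\mathbb E\sum_{Q\in\mathcal D_j\text{ good}}|S_Q|\ge\frac c{\sqrt N}-\Big(\frac{C4^j}{A_1^2}\Big)^{1/2}\Big(\sum_{Q\in\mathcal D_j}\mathbb ES_Q^2\Big)^{1/2}\ge\frac{c-C/A_1}{\sqrt N}.$$

Choose the constant $A_1$ so that the last expression is at least $c/(2\sqrt N)$. Summing over the $J$ levels yields

$$\mathbb E\max_{\varphi\in\mathcal F}P_N\tilde\varphi\ge\frac1{C_1\sqrt J}\,\mathbb E\sum_{Q\text{ good}}|S_Q|\gtrsim\sqrt{\frac JN}\asymp\frac{\Psi_3(n,N)}{\sqrt N}.$$

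Lemma 5 completes the proof. □
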